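# ESSENTIAL COMPLETENESS AND SUFFICIENCY WITHOUT DOMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Borel statistic between standard Borel spaces, an arbitrary family of probability measures and one fixed decision problem, we ask when the rules based on the statistic form an essentially complete class. A necessary and sufficient condition in terms of conditional distributions is obtained for every problem with a compact metric decision space and a nonnegative loss which is continuous in the decision. For estimating a function of the parameter under a separating loss, such as squared or absolute error, the answer is a dichotomy. The range of the statistic splits into two Borel sets: on one the statistic reveals the estimand without error, and on the other it is sufficient for the whole family. For these losses and Borel parametrizations, Bahadur's characterization of sufficiency (1955, *Ann. Math. Statist.*, **26**, 286–293) therefore holds without domination. For bounded losses of either kind, essential completeness is equivalent to equality of Bayes risks for all finitely additive priors.

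*Key words and phrases:* Sufficiency, essentially complete class, undominated family, nuisance parameter, Jensen's inequality, finitely additive prior.

## 1. Introduction

Let $\{P_\theta:\theta\in\Theta\}$ be a nonempty family of probability measures on a standard Borel space $(\Omega,\mathscr A)$, and let $T$ be a Borel map from $\Omega$ to a standard Borel space $Y$. The set $\Theta$ carries no structure, and no dominating measure is assumed. We write $\mathscr M(\Omega)$ for the standard Borel space of probability measures on $\Omega$, $Q_\theta$ for the distribution of $T$, and $p_\theta:Y\to\mathscr M(\Omega)$ for a conditional distribution of $P_\theta$ given $T$. The statistic is *sufficient* if one Borel map $p$ is a version of every $p_\theta$.

A decision problem consists of a complete separable metric space $D$ of decisions, an arbitrary map $\gamma$ from $\Theta$ to a standard Borel space $\Gamma$, and a Borel loss function $L:\Gamma\times D\to[0,\infty)$. Put $L_m=\min\{L,m\}$. *Throughout, $L_m(c,\cdot)$ is assumed to be uniformly continuous for all $c\in\Gamma$ and $m=1,2,\dots$.* For compact $D$ this just means that each $L(c,\cdot)$ is continuous.

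A *rule* is a Borel map $\delta:\Omega\to\mathscr M(D)$. With $L(c,\nu)=\int L(c,a)\,\nu(da)$, its risk is
$$R(\theta,\delta)=\int L(\gamma(\theta),\delta(\omega))\,P_\theta(d\omega).$$
A *$T$-rule* is a Borel map $\sigma:Y\to\mathscr M(D)$, identified with the rule $\sigma\circ T$. We call $T$ *lossless* if the $T$-rules are essentially complete, that is, if for each rule $\delta$ some $T$-rule $\sigma$ satisfies $R(\cdot,\sigma)\le R(\cdot,\delta)$. We call $T$ *almost lossless* if $R(\cdot,\sigma)\le R(\cdot,\delta)+\varepsilon$ can be achieved for each $\delta$ and each $\varepsilon>0$.

A sufficient statistic is lossless (cf. Bahadur (1954)). Indeed, the rule $\sigma(y)=\int\delta(\omega)\,p(y,d\omega)$ satisfies
$$L(\gamma(\theta),\sigma(y))\le\int L(\gamma(\theta),\delta(\omega))\,p_\theta(y,d\omega)\quad Q_\theta\text{-a.e., for all }\theta. \tag{1.1}$$
This is the inequality which, in the Rao–Blackwell theorem, comes from Jensen's inequality for conditional expectations.

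Bahadur (1955) proved a converse for dominated families: under structural conditions on one decision problem, a lossless statistic is sufficient. For finite $\Theta$, the criteria of Morse and Sacksteder (1966) and Pfanzagl (1974) are converses of this kind for guessing and for testing. Mussmann (1988) derived both from the case of equality in Jensen's inequality for positively homogeneous functions. A recent account for finite experiments is given by de Heide (2026).

Such arguments yield pairwise sufficiency, and the step to sufficiency uses domination (Halmos and Savage (1949)). Many nonparametric models are undominated, and there the theory is different (Burkholder (1961), Roy and Ramamoorthi (1979)). Brown (1975) obtained a converse for discrete families under the assumption that every power function is reproduced exactly. Blackwell and Ramamoorthi (1982) found a Borel model with an insufficient statistic which preserves the posterior for every countably additive prior. We know of no earlier converse for a single decision problem and general undominated families.

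We shall characterize the lossless statistics whenever $D$ is compact (Theorem 2.1). For general $D$, call $L$ *separating* if $L(c,e(c))=0$ for all $c$, with some Borel map $e:\Gamma\to D$, and
$$\inf_{a\in D}\,[L(c,a)+L(c',a)]>0\qquad\text{for } c\ne c'.$$
For such a loss, Theorem 2.2 says that $T$ is lossless iff it determines $\gamma(\theta)$ without error on some Borel set and is sufficient on the complement. Nuisance parameters are allowed in both theorems.

The proofs have three steps. First, an inequality between risk functions is turned into a conditional inequality like (1.1), with rules which do not depend on $\theta$. Next, equality in Jensen's inequality is examined at each point $y$ separately. Here we follow Mussmann in using one homogeneous function with all weights. Finally, the pointwise conclusions are assembled by separation of analytic sets. The tools for the last two steps are given now.

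For $c_1,\dots,c_k\in\Gamma$ define
$$g(b)=\inf_{a\in D}\sum_{i=1}^k b_iL(c_i,a),\qquad b\in[0,\infty)^k. \tag{1.2}$$
This function is finite, positively homogeneous, superadditive and upper semicontinuous. Products of vectors are taken coordinatewise, and $1_J$ is the indicator vector of $J\subset\{1,\dots,k\}$. We say that $g$ *splits* over a partition of $\{1,\dots,k\}$ if $g(b)=\sum_Jg(b1_J)$ for all $b$, where $J$ runs through the classes. If $g$ splits over two partitions, it splits over their common refinement.

**LEMMA 1.1.** *Let $\alpha\in[0,1]^k$. If*
$$g(b)\le g(b\alpha)+g(b(1-\alpha))\qquad\text{for all } b\in[0,\infty)^k, \tag{1.3}$$
*then $g$ splits over the partition into the level sets of $i\mapsto\alpha_i$.*

PROOF. Applying (1.3) repeatedly gives
$$g(b)\le\sum_{x\in\{0,1\}^n}g\big(b\,\alpha^{|x|}(1-\alpha)^{n-|x|}\big),$$
where $|x|=x_1+\dots+x_n$. Assign each $x$ to a level set $J$ on which the value of $\alpha$ is nearest to $|x|/n$. By superadditivity, $g(b)\le\sum_Jg(bq_{J,n})$. Here the $i$-th coordinate of $q_{J,n}$ is the probability that the outcome of $n$ Bernoulli trials with parameter $\alpha_i$ is assigned to $J$. The law of large numbers gives $q_{J,n}\to1_J$, so $g(b)\le\sum_Jg(b1_J)$ by upper semicontinuity. The reverse inequality is superadditivity. ∎

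A set $F\subset\Gamma\times\mathscr M(\Omega)$ is called *compatible* if, for any $(c_1,p_1),\dots,(c_k,p_k)\in F$, the function (1.2) splits over the partition into the level sets of $i\mapsto p_i$. For compact $D$ this has a simple meaning. Group the points according to their distributions $p_i$ and put any prior on each group. Then one decision is Bayes for all groups at once.

The next lemma is a consequence of Lusin's theorem that two disjoint analytic sets can be separated by a Borel set (Kechris (1995), Theorem 14.7).

**LEMMA 1.2.** *Let $Z$ be a standard Borel space and $C\subset Y\times Z$ a Borel set with sections $C_y$.*

(a) *Let $K$ be a nonempty compact metric space, and let $u:Z\times K\to\mathbb R$ be Borel in the first variable and continuous in the second. Suppose that*
$$K(y)=\{\nu\in K:u(z,\nu)\le0\text{ for all }z\in C_y\}$$
*is nonempty for every $y$. Then there is a Borel map $\sigma$ with $\sigma(y)\in K(y)$ for all $y$.*

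(b) *Let $h$ be a Borel map from $Z$ to a nonempty standard Borel space $W$ which is constant on each $C_y$. Then there is a Borel map $\bar h:Y\to W$ with $\bar h(y)=h(z)$ for all $(y,z)\in C$.*

PROOF. (a) Since $K$ is a continuous image of $\{0,1\}^{\mathbb N}$, we may assume $K=\{0,1\}^{\mathbb N}$. For a finite binary word $s$ let $K_s$ be the corresponding cylinder, and put $E_s=\{y:K(y)\cap K_s=\emptyset\}$. By compactness, $y\in E_s$ iff
$$\min_{\nu\in K_s}\max_{i\le k}u(z_i,\nu)>0$$
for some $k$ and some $z_1,\dots,z_k\in C_y$. The minimum is an infimum over a countable dense set, so $E_s$ is analytic. Moreover, $E_\emptyset=\emptyset$ and $E_s=E_{s0}\cap E_{s1}$.

Put $B_\emptyset=Y$. If $B_s$ is a Borel set disjoint from $E_s$, then $B_s\cap E_{s0}$ and $B_s\cap E_{s1}$ are disjoint analytic sets. Hence $B_s$ has a Borel partition $B_{s0},B_{s1}$ with $B_{si}\cap E_{si}=\emptyset$. Let $\sigma(y)$ be the sequence whose initial words $s$ satisfy $y\in B_s$. This map is Borel. The closed set $K(y)$ meets every neighbourhood of $\sigma(y)$ and therefore contains it.

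(b) Regard $W$ as a Borel subset of $K=[0,1]$ and apply (a) with $u(z,\nu)=|h(z)-\nu|$. Replace values outside $W$ by a fixed point of $W$. ∎

*Examples* 1. (a) Let $D$ be compact, and let $l(\theta,\cdot)\ge0$ be continuous for each $\theta$. Take for $\Gamma$ the nonnegative continuous functions on $D$ with the uniform metric, and put $\gamma(\theta)=l(\theta,\cdot)$ and $L(c,a)=c(a)$. Thus every such loss is covered, however it depends on $\theta$.

(b) Let $\Gamma=D$ have metric $\rho$, and put $L(c,a)=w(\rho(c,a))$, where $w$ is continuous and nondecreasing with $w(0)=0$. The standing assumption holds, and
$$L(c,a)+L(c',a)\ge w(\rho(c,c')/2).$$
Hence $L$ is separating if $w>0$ on $(0,\infty)$. This includes squared and absolute error in a separable Banach space, and zero-one loss on a countable set.

(c) Let $D=D_1\times D_2$ and let $\Gamma$ be a disjoint union $\Gamma_1\cup\Gamma_2$. Suppose that $L(c,\cdot)$ depends only on the $i$-th coordinate when $c\in\Gamma_i$. Then $(\Gamma_1\times\{p\})\cup(\Gamma_2\times\{p'\})$ is compatible for all $p,p'$. So, for a general loss, neither coordinate need be constant on a compatible set.

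## 2. Lossless statistics and sufficiency

We begin by showing that a comparison of risks can be localized to any event determined by $T$. For a Borel set $B\subset Y$, let $R_B(\theta,\delta)$ denote the risk integral restricted to $T^{-1}(B)$. The telescoping argument below is the familiar one for the cancellation law for convex sets (cf. Rådström (1952)).

**LEMMA 2.1.** *Let $T$ be almost lossless, and let $\delta$ be a rule with $R(\theta,\delta)<\infty$ for all $\theta$. For every Borel set $B\subset Y$ and every $\varepsilon>0$ there is a $T$-rule $\sigma$ such that*
$$R_B(\theta,\sigma)\le R_B(\theta,\delta)+\varepsilon(1+R(\theta,\delta))\qquad\text{for all }\theta.$$

PROOF. Put $\sigma_0=\delta$. Given $\sigma_{j-1}$, apply the hypothesis to the rule which equals $\delta$ on $T^{-1}(B)$ and $\sigma_{j-1}$ elsewhere. We obtain a $T$-rule $\sigma_j$ with
$$R_B(\theta,\sigma_j)+R_{B^c}(\theta,\sigma_j)\le R_B(\theta,\delta)+R_{B^c}(\theta,\sigma_{j-1})+\varepsilon$$
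for all $\theta$. All terms are finite by induction. Summing over $j=1,\dots,n$ and using $L\ge0$, we get
$$\frac1n\sum_{j=1}^nR_B(\theta,\sigma_j)\le R_B(\theta,\delta)+\frac1nR_{B^c}(\theta,\delta)+\varepsilon.$$
Take $n\ge1/\varepsilon$ and $\sigma=(\sigma_1+\dots+\sigma_n)/n$. ∎

In a dominated family one could now pass to a weak limit of rules. We use instead arithmetic means of martingale differences, as in Komlós (1967). The point is that one sequence serves all $\theta$.

**PROPOSITION 2.1.** *Under the assumptions of Lemma 2.1 there are $T$-rules $\sigma_1,\sigma_2,\dots$ such that, for all $\theta$ and $m$,*
$$\limsup_{N\to\infty}L_m(\gamma(\theta),\sigma_N(y))\le\int L(\gamma(\theta),\delta(\omega))\,p_\theta(y,d\omega)\qquad Q_\theta\text{-a.e.}$$
*Here $L_m(c,\nu)$ means $\int L_m(c,a)\,\nu(da)$.*

PROOF. Give $\mathscr M(D)$ the bounded Lipschitz metric, in which it is separable. Each function $L_m(c,\cdot)$ on $D$ is a uniform limit of bounded Lipschitz functions. Therefore $\nu\mapsto L_m(c,\nu)$ is uniformly continuous.

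Let $G_1,G_2,\dots$ generate the Borel sets of $Y$. We construct countable Borel partitions $\mathscr B_n$ of $Y$ and $T$-rules $\tau_n$, starting with $\mathscr B_0=\{Y\}$. Suppose that $\mathscr B_{n-1}=\{B_1,B_2,\dots\}$. On $B_i$, let $\tau_n$ be the rule given by Lemma 2.1 for $B=B_i$ and $\varepsilon=2^{-n-i}$. Then choose $\mathscr B_n$ to refine $\mathscr B_{n-1}$ and $\{G_n,G_n^c\}$, and so that $\tau_n$ has oscillation at most $1/n$ on each of its cells. Let $\mathscr F_n$ be the $\sigma$-algebra generated by $\mathscr B_n$, and put
$$\sigma_N=(\tau_1+\dots+\tau_N)/N.$$
None of these choices depends on $\theta$.

Now fix $\theta$ and $m$, and take expectations with respect to $Q_\theta$. Let $r$ be the right hand side of the assertion, which is integrable, and put $X_n=L_m(\gamma(\theta),\tau_n)$. Since $L_m\le L$, the choice of $\tau_n$ gives
$$E\big[(E(X_n-r\mid\mathscr F_{n-1}))^+\big]=\sum_{B\in\mathscr B_{n-1}}\Big(\int_B(X_n-r)\,dQ_\theta\Big)^+\le2^{-n}(1+R(\theta,\delta)).$$
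These bounds are summable, and $E(r\mid\mathscr F_{n-1})\to r$ a.e. by martingale convergence. Hence
$$\limsup_nE(X_n\mid\mathscr F_{n-1})\le r\qquad\text{a.e.} \tag{2.1}$$

By the oscillation bound and uniform continuity, $X_n-E(X_n\mid\mathscr F_n)\to0$ a.e. The variables
$$E(X_n\mid\mathscr F_n)-E(X_n\mid\mathscr F_{n-1})$$
are martingale differences bounded by $m$, so their arithmetic means tend to zero a.e. Together with (2.1), this gives $\limsup_N(X_1+\dots+X_N)/N\le r$ a.e., which is the assertion. ∎

**THEOREM 2.1.** *Consider the following statements.*

(a) *For every rule $\delta$ there is a $T$-rule $\sigma$ satisfying* (1.1).

(b) *$T$ is lossless.*

(c) *$T$ is almost lossless.*

(d) *There is a Borel set $C\subset Y\times\Gamma\times\mathscr M(\Omega)$, all of whose sections $C_y$ are compatible, such that for every $\theta$*
$$(\gamma(\theta),p_\theta(y))\in C_y\qquad Q_\theta\text{-a.e.} \tag{2.2}$$

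*Then* (a) ⇒ (b) ⇒ (c) ⇒ (d). *If $D$ is compact, all four statements are equivalent.*

PROOF. Integration shows that (a) implies (b), and (b) clearly implies (c).

(c) implies (d): Choose a countable algebra $\mathscr A_0$ generating $\mathscr A$ and a countable dense set $D_0\subset D$. For $j=(A,a,a')\in\mathscr A_0\times D_0\times D_0$, consider the rule which decides $a$ on $A$ and $a'$ on $A^c$. Its risk is finite for every $\theta$. Let $(\sigma_{j,N})_N$ be the corresponding sequence from Proposition 2.1.

Define $C$ as the set of all $(y,c,p)$ such that
$$\limsup_NL_m(c,\sigma_{j,N}(y))\le p(A)L(c,a)+(1-p(A))L(c,a') \tag{2.3}$$
for all $j=(A,a,a')$ and all $m$. These are countably many Borel conditions, and (2.2) holds by the proposition.

Let $(c_i,p_i)\in C_y$ for $i=1,\dots,k$, and let $g$ be given by (1.2). Fix $A\in\mathscr A_0$ and put $\alpha_i=p_i(A)$. For $0\ne b\in[0,\infty)^k$, let $\beta$ be the smallest positive coordinate of $b$. For each decision $x\in D$,
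$$\sum_ib_iL_m(c_i,x)\ge\min\{g(b),\beta m\},$$
because either no term with $b_i>0$ is truncated, or some term is at least $\beta m$. Integrate this inequality with respect to $\sigma_{j,N}(y)$, use (2.3), and let $m\to\infty$. The result is
$$g(b)\le\sum_ib_i\alpha_iL(c_i,a)+\sum_ib_i(1-\alpha_i)L(c_i,a').$$
Each $L(c_i,\cdot)$ is continuous, so taking infima over $a,a'\in D_0$ gives (1.3). By Lemma 1.1, $g$ splits over the level sets of $i\mapsto p_i(A)$. Finitely many sets $A\in\mathscr A_0$ distinguish the distinct measures among $p_1,\dots,p_k$. Passing to the common refinement shows that $C_y$ is compatible.

(d) implies (a) for compact $D$: Fix $\delta$. For $z=(c,p)$ and $\nu$ in the compact space $\mathscr M(D)$ put
$$u(z,\nu)=L(c,\nu)-\int L(c,\delta(\omega))\,p(d\omega).$$
This function is Borel in $z$, and continuous and affine in $\nu$. Let $z_i=(c_i,p_i)\in C_y$ for $i=1,\dots,k$. Let $J$ run through the level sets of $i\mapsto p_i$, and write $p_J$ for the common value on $J$. For $b\in[0,\infty)^k$, compatibility gives
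$$\sum_J\int\sum_{i\in J}b_iL(c_i,\delta(\omega))\,p_J(d\omega)\ge\sum_Jg(b1_J)=g(b)=\min_\nu\sum_ib_iL(c_i,\nu).$$
Thus $\min_\nu\sum_ib_iu(z_i,\nu)\le0$ for every such $b$. By the separation theorem in $\mathbb R^k$, the compact convex set of vectors $(u(z_i,\nu))_{i\le k}$ meets $(-\infty,0]^k$.

Compactness of $\mathscr M(D)$ now yields a $\nu$ with $u(z,\nu)\le0$ for all $z\in C_y$. Lemma 1.2(a) provides a Borel choice $\nu=\sigma(y)$, and (2.2) turns this into (1.1). ∎

For a separating loss the compatible sets have a simple form, and compactness is not needed.

**THEOREM 2.2.** *Let $L$ be separating. Then each of the statements* (a)–(d) *of Theorem 2.1 is equivalent to the following.*

(e) *There are a Borel set $S\subset Y$ and Borel maps $t:Y\to\Gamma$ and $p:Y\to\mathscr M(\Omega)$ such that, for every $\theta$,*
$$t=\gamma(\theta)\quad Q_\theta\text{-a.e. on }S,\qquad p=p_\theta\quad Q_\theta\text{-a.e. on }S^c.$$

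PROOF. (e) implies (a): On $S$, let $\sigma(y)$ be the point mass at the decision $e(t(y))$, which has loss zero a.e. On $S^c$ put $\sigma(y)=\int\delta(\omega)\,p(y,d\omega)$.

(d) implies (e): Suppose that $(c_1,p_1),(c_2,p_2)\in C_y$ and $p_1\ne p_2$. Then
$$g(1,1)=g(1,0)+g(0,1)=0,$$
so $c_1=c_2$. The second coordinate of any further point of $C_y$ differs from $p_1$ or from $p_2$. Hence its first coordinate is also $c_1$. Consequently the sets
$$E=\{y:\text{the second coordinate is not constant on }C_y\},$$
$$E'=\{y:\text{the first coordinate is not constant on }C_y\}$$
are disjoint. They are analytic, being projections of Borel sets.

Choose a Borel set $S\supset E$ disjoint from $E'$. Apply Lemma 1.2(b) to the first coordinate on the part of $C$ above $S$, and to the second coordinate on the part above $S^c$. This gives $t$ and $p$, and (e) follows from (2.2). ∎

Statement (e) does not mention the loss. Thus a statistic which is lossless for one separating loss on $\Gamma$ is lossless for all of them.

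We now derive criteria for sufficiency. The first is Bahadur's characterization, for separating losses, without domination.

**COROLLARY 2.1.** *Let $L$ be separating. Suppose that $P_\theta=\Pi(\gamma(\theta))$ for all $\theta$, where $\Pi:\Gamma\to\mathscr M(\Omega)$ is Borel. Then $T$ is lossless iff it is sufficient.*

PROOF. We recall the construction of a conditional distribution which is jointly measurable in $P$ and $y$. Let $B_n(y)$ be the atom containing $y$ of the algebra generated by $G_1,\dots,G_n$. For $P\in\mathscr M(\Omega)$ and $A\in\mathscr A_0$ put
$$f_A(P,y)=\limsup_nP\big(A\mid T\in B_n(y)\big),$$
with $0/0=0$. The map $p\mapsto(p(A))_{A\in\mathscr A_0}$ is a Borel isomorphism of $\mathscr M(\Omega)$ onto a Borel set (Kechris (1995), Corollary 15.2). Let $q(P,y)$ be the measure corresponding to $(f_A(P,y))_A$ if there is one, and a fixed measure otherwise. Then $q$ is Borel. By martingale convergence, $q(P_\theta,\cdot)=p_\theta$ $Q_\theta$-a.e.

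If $T$ is lossless, take $S,t,p$ from Theorem 2.2 and redefine $p(y)=q(\Pi(t(y)),y)$ on $S$. The resulting map is a version of every $p_\theta$. The converse is (1.1). ∎

The hypothesis holds if $\Theta$ is standard Borel, $\theta\mapsto P_\theta$ is Borel, and $\gamma$ is Borel and one-to-one. It also holds for $\gamma(\theta)=P_\theta$. Hence, for any family of distributions on a complete separable metric space, $T$ is sufficient iff it is lossless for estimating $P_\theta$ with the Prokhorov distance as loss.

**COROLLARY 2.2.** *Let $L$ be separating. Suppose that for every $\theta$ there is a $\theta'$ with $P_\theta\ll P_{\theta'}$ and $\gamma(\theta')\ne\gamma(\theta)$. Then $T$ is lossless iff it is sufficient.*

PROOF. In (e), the set $S\cap\{t=\gamma(\theta)\}$ is $Q_{\theta'}$-null and therefore $Q_\theta$-null. Thus $Q_\theta(S)=0$ for all $\theta$. ∎

For example, let $\Theta$ be a convex set of distributions, let $P_\theta=\theta^n$ with $n$ finite, and let $\gamma$ be a nonconstant real affine functional, such as a mean. We may take $\theta'=(\theta+\eta)/2$, where $\gamma(\eta)\ne\gamma(\theta)$. A statistic which is lossless for estimating this one number under squared error is therefore sufficient for the entire distribution. For families with densities, Hájek (1967) noticed a corresponding collapse of Kolmogorov's Bayesian notion of sufficiency for a subparameter.

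**COROLLARY 2.3.** *For a fixed hypothesis $H\subset\Theta$ the following are equivalent.*

(a) *For every test $\varphi$ on $\Omega$ there is a test $\psi$ on $Y$ with $\int\psi\,dQ_\theta\le\int\varphi\,dP_\theta$ for $\theta\in H$ and the reverse inequality for $\theta\notin H$.*

(b) *There is a Borel partition $Y_0,Y_1,Y_2$ of $Y$ such that $Q_\theta(Y_0)=0$ for $\theta\notin H$, $Q_\theta(Y_1)=0$ for $\theta\in H$, and all $p_\theta$ have a common version on $Y_2$.*

PROOF. Use Theorem 2.2 with $\Gamma=D=\{0,1\}$, zero-one loss and $\gamma=1_{\Theta\setminus H}$. The correspondence is $Y_i=S\cap\{t=i\}$ for $i=0,1$, and $Y_2=S^c$. ∎

For a simple hypothesis and a simple alternative, (b) is sufficiency, and we recover the criterion of Pfanzagl (1974).

Theorem 2.1 also gives sufficiency for losses which are not separating. In the next result, small estimation errors may cost nothing.

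**COROLLARY 2.4.** *Let $L$ be as in Example* 1(b), *with $w(r)>0$ for some $r>0$. Suppose that for every $\theta$ there is a $\theta'$ with $P_\theta\ll P_{\theta'}$ and $\rho(\gamma(\theta),\gamma(\theta'))\ge4r$. Then $T$ is lossless iff it is sufficient.*

PROOF. Let $T$ be lossless and take $C$ from Theorem 2.1. If the first coordinates of two points of $C_y$ have distance at least $2r$, then
$$g(1,1)\ge w(r)>0=g(1,0)+g(0,1).$$
Their second coordinates must therefore agree.

Let $E''$ be the analytic set of those $y$ for which $C_y$ contains two points whose first coordinates have distance at least $4r$. Every $c\in\Gamma$ has distance at least $2r$ from one of these two coordinates. Hence $E''$ is disjoint from the analytic set $E$ defined in the proof of Theorem 2.2. Choose a Borel set $B\supset E''$ disjoint from $E$. Applying (2.2) to $\theta$ and $\theta'$ gives $Q_\theta(B)=1$. Lemma 1.2(b), applied to the part of $C$ above $B$, gives a common version of the $p_\theta$. ∎

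Finally we give the Bayesian form of the results. A *finitely additive prior* is a positive linear functional $\pi$ on the bounded real functions on $\Theta$ with $\pi(1)=1$. The separation argument used here is standard (cf. Heath and Sudderth (1978)).

**COROLLARY 2.5.** *Let $L$ be bounded, and suppose that $D$ is compact or $L$ is separating. Then $T$ is lossless iff*
$$\inf_{\sigma}\pi(R(\cdot,\sigma))=\inf_{\delta}\pi(R(\cdot,\delta)) \tag{2.4}$$
*for every finitely additive prior $\pi$, where $\sigma$ runs through the $T$-rules and $\delta$ through all rules. Under the additional assumptions of Corollary 2.1 or 2.2, this condition is equivalent to sufficiency.*

PROOF. Necessity is clear. If $T$ is not lossless, then by Theorems 2.1 and 2.2 it is not almost lossless. For some $\delta$ and $\varepsilon>0$, the convex set of functions $R(\cdot,\sigma)-R(\cdot,\delta)$ is then disjoint from the open convex set $\{f:\sup f<\varepsilon\}$. The Hahn–Banach theorem separates these sets by a nonzero functional $\pi$ which is bounded above on the latter set. Such a functional is positive, and we normalize it by $\pi(1)=1$. Then
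$$\pi(R(\cdot,\sigma))\ge\pi(R(\cdot,\delta))+\varepsilon$$
for all $T$-rules $\sigma$, so (2.4) fails. ∎

For finite $\Theta$, $\gamma(\theta)=\theta$ and zero-one loss, (2.4) is the equality of maximal guessing probabilities in Morse and Sacksteder (1966) and in Mussmann ((1988), Corollary 2.4).

Three of the assumptions above cannot be dropped.

*Examples* 2. (a) Suppose that $\inf_a[L(c,a)+L(c',a)]=0$ for some $c\ne c'$. Assign two distinct equivalent distributions to $c$ and $c'$. A constant statistic is almost lossless but does not satisfy (e). So the strict inequality in the definition of a separating loss is necessary for Theorem 2.2.

(b) Let $\Theta=[0,1]$, let $N\subset\Theta$ be a non-Borel set, and let $P_\theta$ be the point mass at $(\theta,1_N(\theta))$. The first coordinate is lossless for estimating $\theta$ under squared error. It is not sufficient, since a common conditional distribution would make $1_N$ Borel. Thus measurability of $\Pi$ is needed in Corollary 2.1.

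(c) In the example of Blackwell and Ramamoorthi (1982), embed the parameter space in $D=[0,1]$ by a one-to-one Borel map $\gamma$, and use squared error. Their statistic preserves posteriors, so (2.4) holds for every countably additive prior. It is not sufficient, and hence not lossless by Corollary 2.1. The priors in Corollary 2.5 therefore cannot be restricted to countably additive ones.
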